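# The Resolution Limit of Sparse Bayesian Learning with More Sources Than Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how large a dictionary can be before multiple measurement sparse Bayesian learning (M-SBL) stops localizing a given set of $k\ge M$ orthogonal sources with $M$ sensors. For every nondegenerate configuration of $k\le M^2/4$ active columns, the number of isotropic random inactive columns that can be tolerated is, up to absolute constants, $M^2(1+\|P-I\|_F)/\sqrt{\det P}$. Here $P$ describes the smallest centered ellipsoid passing through the normalized active columns. The limit has order $M^2$ for $M$ orthonormal columns, but equals $M^{11/4+o(1)}e^{M/2}$ for $M$ Gaussian columns. For Gaussian dictionaries we find it within a constant factor throughout $2M\le k\le M^2/4$. With equal source powers, a global minimum that misses every source appears at the same scale.**

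***Index Terms*—Sparse Bayesian Learning, Source Localization, Identifiability, Random Polytopes**

## I. Introduction

In jointly sparse source localization, $M$ sensors record $L$ snapshots
$$Y=AX,\qquad A=[a_1\dots a_N]\in\mathbb R^{M\times N},\tag{1}$$
and the task is to find the set $S$ of the $k$ nonzero rows of $X$. The number $N$ of candidate locations is the resolution of the source space.

For $k<M$ orthogonal sources and a generic dictionary, M-SBL succeeds at every resolution [2]. Balkan, Kreutz-Delgado and Makeig [1] proved that it also succeeds for $k\ge M$ if the $N$ matrices $a_ia_i^T$ are linearly independent. They proposed the resulting bound $N\le M(M+1)/2$ as an estimate of the attainable resolution, and observed exact recovery beyond it. This suggests a question: *given a particular set of $k\ge M$ sources, at what resolution is it lost, and which feature of its geometry decides this?*

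Later work on covariance-based recovery [3]–[7] gives conditions on the dictionary as a whole. For random complex dictionaries, Fengler *et al.* [4] prove identifiability of all supports of size $k\lesssim M^2/\log^2(eN/M^2)$. Chen *et al.* [6] observed a phase transition when $k$, $N$ and $M^2$ are proportional. Luo *et al.* [7] computed it under a universality conjecture, obtaining a curve of Donoho–Tanner type [8]. These results do not describe how the limit depends on the active columns.

In this paper, we fix the active columns and draw the $n=N-k$ inactive ones isotropically at random. We show that localization is lost at
$$n\asymp M^2\,\frac{1+\|P-I\|_F}{\sqrt{\det P}},\tag{2}$$
where $\{x:x^TP^{-1}x\le1\}$ is the smallest centered ellipsoid with all normalized active columns on its boundary. The implied constants are absolute. The count of [1] is thus multiplied by a gain whose main factor is a volume ratio, and this gain can be exponentially large.

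The closest mathematical result is that of Hayakawa, Lyons and Oberhauser [9]. In dimension $D$, they place the number of samples needed for a random convex hull to capture a point of halfspace depth $\alpha$ between $1/(2\alpha)$ and $(3D+1)/\alpha$. We use their upper bound. We also compute the depth in our problem and show that this bound has the right order for every configuration, which closes a gap of order $M^2$. The use of exponential tilting for random polytopes goes back to [10]; see [11] for recent results on convex bodies.

Section II recalls M-SBL, and Section III proves (2). Section IV evaluates it for specific dictionaries, and Section V concludes.

## II. M-SBL

M-SBL assigns a variance $\gamma_i\ge0$ to row $i$ of $X$. In the noiseless case it minimizes
$$\mathcal L(\gamma)=\log\det\Sigma_\gamma+\operatorname{tr}(\Sigma_\gamma^{-1}R),\qquad \Sigma_\gamma=\sum_i\gamma_ia_ia_i^T,\quad R=\tfrac1LYY^T,\tag{3}$$
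over those $\gamma$ for which $\Sigma_\gamma\succ0$. We assume throughout:

(i) The active sources are orthogonal: $X_SX_S^T$ is diagonal and positive definite.

(ii) $A_S$ has rank $M$, and the matrices $a_ia_i^T$, $i\in S$, are linearly independent.

Condition (ii) imposes the independence condition of [1] on the active columns only. By (i), $R=\Sigma_{\gamma^\circ}\succ0$ for a vector $\gamma^\circ$ with support $S$.

The inactive columns are independent $\mathcal N(0,I)$ vectors. Rescaling a column only rescales its hyperparameter, so uniform unit vectors give the same results. We say that M-SBL *localizes* $S$ if every local minimum of (3) has support exactly $S$. A global minimum is *blind* if its support is disjoint from $S$.

Symmetric matrices carry the trace inner product, and $\|\cdot\|$ is the Euclidean or operator norm. The standard Gaussian density is $\phi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

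## III. Analysis

### A. Local Minima

Call a subspace $\mathcal T$ of symmetric matrices *separated* if some $Q\in\mathcal T^\perp$ satisfies $a_j^TQa_j>0$ for all $j\notin S$. By Gordan's alternative, this fails exactly when a nontrivial nonnegative combination of the $a_ja_j^T$, $j\notin S$, lies in $\mathcal T$. Put $\mathcal T_S=\operatorname{span}\{a_ia_i^T:i\in S\}$. The next lemma combines the argument of [1] with the dual form of the criterion in [6].

**Lemma 1.** M-SBL localizes $S$ if and only if $\mathcal T_S$ is separated. A blind minimum exists if and only if $\operatorname{span}\{R\}$ is not separated.

*Proof.* Let $\lambda_i>0$ be the eigenvalues of $\Sigma_\gamma^{-1}R$. At a local minimum, the derivatives in the directions $\pm\gamma$ and $\gamma^\circ$ give $\sum\lambda_i=M$ and $\sum(\lambda_i-\lambda_i^2)\ge0$. Hence $\sum(\lambda_i-1)^2\le0$, so $\Sigma_\gamma=R$. Conversely, every such $\gamma$ is a global minimum, because $\mathcal L=\log\det R+\sum(\lambda_i-\log\lambda_i)$.

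If $\mathcal T_S$ is separated, pairing $\Sigma_\gamma=R$ with $Q$ shows that $\gamma$ vanishes off $S$. Then $\gamma=\gamma^\circ$ by (ii). Otherwise, a small multiple of the relation given by Gordan's alternative perturbs $\gamma^\circ$ to a minimum with an inactive index in its support.

Finally, a nontrivial nonnegative combination has positive trace. It therefore lies in $\operatorname{span}\{R\}$ exactly when it is a positive multiple of $R$. □

### B. Auxiliary Estimates

**Definition.** For $P\succ0$ with trace $M$, the *gain* is
$$G(P)=\frac{1+\|P-I\|_F}{\sqrt{\det P}}\ \ge 1.$$
If $\mathcal T$ contains a positive definite matrix, $P_{\mathcal T}$ is the maximizer of $\log\det P-\operatorname{tr}P$ over positive definite $P\in\mathcal T$. We write $P_S$ for $P_{\mathcal T_S}$.

The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. So $P_{\mathcal T}$ exists, is unique, and is characterized within $\mathcal T$ by the first of the identities
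$$P_{\mathcal T}^{-1}-I\in\mathcal T^\perp,\qquad \operatorname{tr}P_{\mathcal T}=M.\tag{4}$$
The second follows by pairing the first with $P_{\mathcal T}$.

In particular, $a_i^TP_S^{-1}a_i=\|a_i\|^2$ for $i\in S$. Any $T\succ0$ with $a_i^TTa_i=\|a_i\|^2$ on $S$ has $\operatorname{tr}(TP_S)=M$, and the arithmetic–geometric mean inequality gives
$$\det T\cdot\det P_S\le1.\tag{5}$$
Thus $P_S$ describes the smallest ellipsoid in (2).

**Lemma 2.** Let $P_1,P_2\succ0$ satisfy $\operatorname{tr}P_1=\operatorname{tr}P_2=\operatorname{tr}(P_2^{-1}P_1)=M$. Then $K=\frac12\log(\det P_2/\det P_1)\ge0$ and
$$ce^{-2K}G(P_1)\le G(P_2)\le CG(P_1).$$

*Proof.* Put $\sigma_j=\|P_j-I\|_F$ and $\varphi(r)=r-1-\log r\ge0$. The eigenvalues $r_i$ of $P_2^{-1}P_1$ satisfy $\sum r_i=M$ and $\sum\varphi(r_i)=2K$. Since $(r-1)^2\le C(\varphi(r)+\varphi(r)^2)$ and $\|P_2\|\le1+\sigma_2$,
$$\|P_1-P_2\|_F\le C(1+K)(1+\sigma_2).$$

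For the other direction, split $P_1^{-1/2}P_2P_1^{-1/2}-I=E_1+E_2$ spectrally, according as $r_i\ge\frac12$ or $r_i<\frac12$. Then $E_2\succeq0$. Also $\|E_1\|_F\le C\sqrt K$, because $(1/r-1)^2\le C\varphi(r)$ for $r\ge\frac12$. Moreover,
$$-\operatorname{tr}E_1=\sum_{r_i\ge1/2}\Big(1-\frac1{r_i}\Big)\le\sum_{r_i\ge1/2}(r_i-1)=\sum_{r_i<1/2}(1-r_i)\le CK.$$
As $\operatorname{tr}(P_1(E_1+E_2))=0$, it follows that
$$\|P_1^{1/2}E_2P_1^{1/2}\|_F\le\operatorname{tr}(P_1E_2)=-\operatorname{tr}E_1-\langle P_1-I,E_1\rangle\le CK+C\sigma_1\sqrt K.$$
Adding the contribution of $E_1$ gives $\|P_1-P_2\|_F\le C(1+K)(1+\sigma_1)$.

So $1+\sigma_1$ and $1+\sigma_2$ agree within a factor $C(1+K)$. Now use $G(P_2)/G(P_1)=e^{-K}(1+\sigma_2)/(1+\sigma_1)$ and $1+K\le e^K$. □

**Lemma 3.** Let $z\sim\mathcal N(0,I_M)$, let $B$ be symmetric, and put $\sigma=\|B\|_F$.

(a) $\Pr(-1\le z^TBz-\operatorname{tr}B\le0)\ge c/(1+\sigma)$.

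(b) If $B\preceq2I$ and $|\operatorname{tr}B|\le\sigma/4$, then $\mathbb E\,e^{-|z^TBz|/4}\le C/(1+\sigma)$.

(c) Let $\Pi$ be the orthogonal projection onto a space of traceless symmetric matrices of dimension $D\ge M^2/4$. Then $x=\Pi(zz^T)/\sqrt2$ satisfies $\Pr(|\|x\|_F^2-D|\ge D/4)\le CM^{-20}$.

*Proof.* The $\chi^2_1$ law is self-decomposable, and this property is preserved by real scaling and convolution. Every self-decomposable law is unimodal [12]. Hence every nonzero Gaussian quadratic form has a unimodal density.

(a) Assume $\sigma>0$. The centered form $\zeta=z^TBz-\operatorname{tr}B$ has $\mathbb E\zeta^2=2\sigma^2$ and $\mathbb E\zeta^4\le60\sigma^4$. Hölder's inequality gives $\mathbb E\zeta_+=\mathbb E\zeta_-\ge c\sigma$. By the Paley–Zygmund and Chebyshev inequalities, each of the intervals $\pm[c\sigma,C\sigma]$ has probability at least $c$. By unimodality, the density is at least $c/\sigma$ on $[-c\sigma,c\sigma]$, which proves (a).

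(b) We may assume $\sigma>70$. It suffices to bound the density of $z^TBz$ by $C/\sigma$ on $(-\infty,\sigma/8]$. Order the eigenvalues so that $|b_1|\ge|b_2|\ge\cdots$, and put $\xi=\sum_{i\ge2}b_iz_i^2$ and $\tau^2=\sum_{i\ge2}b_i^2$.

Suppose $\tau\ge\sigma/20$ and $b_2^2\le\tau^2/3$. By concavity of the logarithm, the characteristic function of $\xi$ has modulus
$$\prod_{i\ge2}(1+4t^2b_i^2)^{-1/4}\le(1+4t^2\tau^2/3)^{-3/4}.$$
Fourier inversion gives the density bound.

Suppose $\tau\ge\sigma/20$ and $b_2^2>\tau^2/3$. Then $|b_2|>\sigma/35>2$, so $b_1$ and $b_2$ are negative. The density of $b_1z_1^2+b_2z_2^2$ is then at most $1/(2\sqrt{b_1b_2})\le C/\sigma$, which suffices.

Finally, suppose $\tau<\sigma/20$. Then $b_1\le-0.99\sigma$, and $\xi$ has mean at least $0.7\sigma$ and variance at most $\sigma^2/200$. At least half of its mass lies within $\sigma/10$ of the mean, so its density reaches $2.5/\sigma$ there. If the density exceeded $2.5/\sigma$ anywhere in $(-\infty,\sigma/4]$, unimodality would put a further mass $5/8$ on $[\sigma/4,\sigma/2]$, which is impossible. The density of $|b_1|z_1^2$ is at most $C/\sigma$ on $[\sigma/8,\infty)$. Splitting the convolution at $\xi=\sigma/4$ gives the bound.

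(c) The quartic polynomial $\|x\|_F^2$ has mean $D$. Its gradient is $2\Pi(zz^T)z$, of norm at most $2\|z\|^3$. The Gaussian Poincaré inequality bounds its variance by $CM^3$. By hypercontractivity its centered $L^{40}$ norm is at most $CM^{3/2}$, and Markov's inequality finishes the proof. □

The last lemma solves an infinite system of random inequalities whose right sides decrease logarithmically. Its successive corrections follow the idea of the dual certificate constructions in [14], [15].

**Lemma 4.** Let $x\in\mathbb R^D$ be a random vector with
$$\mathbb E\,e^{\langle h,x\rangle}\le C_0\ \text{ for }\|h\|\le\tfrac1{20},\qquad \Pr(|\|x\|^2-D|\ge D/4)\le C_0D^{-4}.$$
Attach independent copies $x_j$ of $x$ to the points $t_j$ of a unit-rate Poisson process on $(0,\infty)$. There are $\epsilon\in(0,1)$ and $C_1$, depending only on $C_0$, with the following property. Put $m=\epsilon D$ and
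$$\theta(t)=\begin{cases}4\log(m/t),&t\le m,\\ \log(m/t),&t>m.\end{cases}$$
With probability at least $1-C_1/D$, some $h$ satisfies $\langle h,x_j\rangle>\theta(t_j)$ for all $j$.

*Proof.* Constants here may depend on $C_0$, and we may assume that $D$ is large.

We use the following case of [13, Theorem 3.3]. Take $J$ independent centered vectors $x_j\in\mathbb R^D$ whose unit linear forms have $\psi_1$ norm at most $\psi$. For $1\le s\le\min(J,D)$, the restricted isometry constant of order $s$ of $D^{-1/2}[x_1\dots x_J]$ is at most
$$C(\psi+2)^2\sqrt{s/D}\,\log\frac{eJ}{s\sqrt{s/D}}+\frac14,\tag{6}$$
except with probability $Ce^{-c\sqrt s}+2\Pr(\max_j|\|x_j\|^2-D|\ge D/4)$. Our first hypothesis bounds $\psi$. Multiplying the columns by independent random signs centers them without changing the isometry constant.

For $0\le\ell\le\ell_*=\lceil\log_2D\rceil$, put
$$\tau_\ell=2^\ell D,\qquad s_\ell=\lfloor c_1D/(\ell+1)^2\rfloor .$$
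For a small constant $c_1$, the bound (6) with $J=2\tau_\ell$ and $s=s_\ell$ is at most $\frac12$ for every $\ell$. Let $V_\ell$ have as columns the $x_j$ with $t_j\le\tau_\ell$. There are at most $2\tau_\ell$ of them, except with probability $e^{-cD}$. Let $\mathcal E_\ell$ be the event that $D^{-1/2}V_\ell$ has isometry constant of order $s_\ell$ at most $\frac12$. By a union bound, all $\mathcal E_\ell$ hold with probability at least $1-C/D$.

On $\mathcal E_\ell$, split any vector $\lambda$ into blocks of $s_\ell$ entries in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|\lambda\|_1/\sqrt{s_\ell}$. Therefore
$$\|\lambda\|\le3\|V_\ell\lambda\|/\sqrt D+3\|\lambda\|_1/\sqrt{s_\ell}.$$
Read as an inequality between support functions, this says that every $b$ admits a $g$ with
$$\|g\|\le3\|b\|/\sqrt D,\qquad\|V_\ell^Tg-b\|_\infty\le3\|b\|/\sqrt{s_\ell}.\tag{7}$$

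Start from $h_{-1}=0$ and $\tau_{-1}=0$. At step $\ell$, set
$$b_j=\big(\theta(t_j)+1-\langle h_{\ell-1},x_j\rangle\big)_+\quad\text{for }\tau_{\ell-1}<t_j\le\tau_\ell,$$
and $b_j=0$ for earlier points. The step succeeds if $\mathcal E_\ell$ holds and $\|b\|\le\eta2^{-\ell}\sqrt D$. In that case, take the least-norm $g$ in (7) and put $h_\ell=h_{\ell-1}+g$.

The two bounds in (7) are then at most $3\eta2^{-\ell}$ and $C\eta(\ell+1)2^{-\ell}$. Fix $\eta$ so that their sums over $\ell$ are at most $\frac1{200}$ and $\frac12$, respectively. Then every iterate has norm at most $\frac1{200}$. If all steps succeed, $\langle h_{\ell_*},x_j\rangle\ge\theta(t_j)+\frac12$ whenever $t_j\le\tau_{\ell_*}$.

For fixed $h$ with $\|h\|\le\frac1{200}$, and $t>m$,
$$\mathbb E\,e^{10(\theta(t)+1-\langle h,x\rangle)}\le C(m/t)^{10}.\tag{8}$$
The iterate $h_{\ell-1}$ depends only on the points up to $\tau_{\ell-1}$. Given those points, the mean and variance of $\|b\|^2$ are the integrals over $(\tau_{\ell-1},\tau_\ell]$ of the second and fourth moments of one entry. Since $y_+^2,y_+^4\le e^{10y}$, (8) bounds both by $Cm2^{-9\ell}$ for $\ell\ge1$. For $\ell=0$, the same bound follows by integrating powers of $(\theta+1)_+$.

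Choose $\epsilon$ with $C\epsilon\le\eta^2/2$. By Chebyshev's inequality, the bound on $\|b\|$ fails at step $\ell$ with probability at most $C2^{-5\ell}/D$. These probabilities sum to at most $C/D$.

Finally, by (8), the expected number of points beyond $\tau_{\ell_*}$ at which $h_{\ell_*}$ violates the required inequality is at most $Cm2^{-9\ell_*}\le CD^{-8}$. □

### C. The Resolution Limit

**Theorem 1.** Let $M\le k\le M^2/4$, and fix any sources and active columns satisfying (i) and (ii). Put
$$n_S=M^2G(P_S),\qquad n_R=M^2G(MR/\operatorname{tr}R).$$

(a) M-SBL localizes $S$ with probability at least $1-C/M^2$ if $n\le cn_S$, and with probability at most $2^{-M^2/4}$ if $n\ge Cn_S$.

(b) A blind minimum exists with probability at most $C/M^2$ if $n\le cn_R$, and with probability at least $1-2^{-M^2/4}$ if $n\ge Cn_R$.

*Proof.* Let $\mathcal T$ be $\mathcal T_S$ or $\operatorname{span}\{R\}$, and put $P=P_{\mathcal T}$. In the second case $P=MR/\operatorname{tr}R$. In both cases $D=\dim\mathcal T^\perp$ lies in $[M^2/4,M^2]$. By Lemma 1, it suffices to determine when $\mathcal T$ is separated.

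We use one change of variables. If $a\sim\mathcal N(0,I)$, then $z=P^{-1/2}a$ has density
$$\sqrt{\det P}\;e^{q(z)/2}\phi(z),\qquad q(z)=z^T(I-P)z=a^T(P^{-1}-I)a.\tag{9}$$

*Step 1: failure of separation.* We claim that
$$\alpha=\inf_{0\ne Q\in\mathcal T^\perp}\Pr(a^TQa\le0)\ge c/G(P).\tag{10}$$
If $\operatorname{tr}Q\le0$, normalize $\|Q\|_F=1$. Lemma 3(a) then bounds the probability below by $c$.

Suppose $\operatorname{tr}Q>0$. Since $\langle Q,P\rangle=0$, the matrix $Q$ has a negative eigenvalue. Hence $\log\det(I+tQ)$ has a maximum at some $t>0$ inside the interval where $I+tQ\succ0$. Rescale $Q$ so that $t=1$, and put $P'=(I+Q)^{-1}$. Stationarity gives $\operatorname{tr}(P'Q)=0$, so $\operatorname{tr}P'=M$. Also $\operatorname{tr}(P'^{-1}P)=M$. Applying (9) with $P'$, then Lemma 3(a), then Lemma 2, we obtain
$$\Pr(a^TQa\le0)\ge\frac{c\sqrt{\det P'}}{1+\|P'-I\|_F}=\frac c{G(P')}\ge\frac{c}{G(P)}.$$
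This proves (10).

By [9, Theorem 14], if every closed halfspace through the origin of $\mathbb R^D$ has probability at least $\alpha$, then the convex hull of $n\ge3D/\alpha$ independent samples contains the origin with probability greater than $1-2^{-D}$. Apply this to the projections of the $a_ja_j^T$ onto $\mathcal T^\perp$. For $n\ge CM^2G(P)$, separation has probability at most $2^{-D}$.

*Step 2: a reference distribution.* Put $B=I-P$ and $\sigma=\|B\|_F$. Then $B\preceq I$, $\operatorname{tr}B=0$ and $\sigma\le M$. Define the probability density
$$\pi(z)=Z^{-1}e^{-|q(z)|/4}\phi(z).$$
Lemma 3(a,b) gives $Z\asymp1/(1+\sigma)$.

The space $\mathcal H=P^{1/2}\mathcal T^\perp P^{1/2}$ has dimension $D$, and its elements are traceless because $P\in\mathcal T$. We check that $x=\Pi_{\mathcal H}(zz^T)/\sqrt2$, with $z\sim\pi$, satisfies the hypotheses of Lemma 4 with an absolute $C_0$. The norm condition follows from Lemma 3(c), since $\pi\le CM\phi$.

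For the other condition, take $H\in\mathcal H$ with $\|H\|_F\le\frac1{20}$ and put $F=(I-2H)^{-1/2}$. Then
$$\mathbb E_\pi e^{z^THz}=Z^{-1}\det F\;\mathbb E_\phi e^{-|z^TFBFz|/4}.$$
Here $\det F\le e^{2\|H\|_F^2}\le2$, because $H$ is traceless. Furthermore,
$$FBF\preceq2I,\qquad\|FBF\|_F\ge\sigma/1.1,\qquad|\operatorname{tr}(FBF)|=|\langle B,F^2-I\rangle|\le\sigma/9.$$
Lemma 3(b) therefore gives $\mathbb E_\pi e^{z^THz}\le C$, as required.

Attach independent $z_j\sim\pi$ to the points $t_j$ of a unit-rate Poisson process. By Lemma 4, with probability at least $1-C/M^2$ there is $H\in\mathcal H$ such that
$$z_j^THz_j>\theta(t_j)\quad\text{for all }j.\tag{11}$$

*Step 3: separation.* We generate the inactive columns by rejection sampling from this process, a device related to [16]. Keep $j$ when
$$\log(t_j/m)\le q(z_j)/2+|q(z_j)|/4.\tag{12}$$
The kept $z_j$ form a Poisson process of intensity $mZ^{-1}e^{q/2}\phi$. By (9), the corresponding vectors $a_j=P^{1/2}z_j$ are distributed as a Poisson number of independent $\mathcal N(0,I)$ vectors. That number has mean
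$$\nu=\frac m{Z\sqrt{\det P}}\ge cM^2G(P).$$

Every kept point satisfies $q(z_j)\ge-\theta(t_j)$. Indeed, if $t_j>m$, then (12) forces $q(z_j)\ge\frac43\log(t_j/m)$. If $t_j\le m$, then either $q(z_j)\ge0$, or (12) gives $q(z_j)\ge4\log(t_j/m)$.

Now set
$$Q=P^{-1}-I+P^{-1/2}HP^{-1/2}.$$
By (4), $Q\in\mathcal T^\perp$. By (11), $a_j^TQa_j=q(z_j)+z_j^THz_j>0$ for every kept $j$.

Let $p_n$ be the probability of separation with $n$ inactive columns. It is nonincreasing in $n$. For $n\le\nu/2$, the Poisson number is below $n$ with probability at most $4/\nu$. Hence $1-C/M^2\le p_n+4/\nu$, which completes the proof. □

### D. Remarks

The scale $n_S$ does not depend on the source powers, and it is computed by one concave maximization in $k$ variables. The scale $n_R$ is computed directly from the data. If the inactive columns have covariance $\Omega\succ0$, the theorem applies after multiplying $A$ and $Y$ by $\Omega^{-1/2}$.

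The proof of (b) uses only $R\succ0$. It therefore also determines, within a constant factor, how many random rank-one matrices are needed for their conic hull to contain a prescribed positive definite matrix.

Our question differs from random ellipsoid fitting [17], which asks whether any ellipsoid passes through unnormalized random points. After normalization the sphere always does, and what matters here is how much smaller the ellipsoid can be made.

## IV. Examples

### A. As Many Sources as Sensors

Let $k=M\ge4$, with linearly independent active columns of unit norm. Then $a_i^T(A_SA_S^T)^{-1}a_i=1$, so (4) gives $P_S=A_SA_S^T$ and
$$n_S=M^2\,\frac{1+\|A_S^TA_S-I\|_F}{|\det A_S|}.\tag{13}$$

For orthonormal columns, $n_S=M^2$. The resolution estimate of [1] thus has the right order for the worst configuration, already at $k=M$. If instead all pairwise inner products equal a fixed $\mu\in(0,1)$, then (13) has order $M^{5/2}(1-\mu)^{-M/2}$. Against isotropic inactive columns, coherence among the active columns raises the limit exponentially.

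### B. Random Dictionaries

Let $M\to\infty$ with $k=k(M)$. We write $O_P(v)$ for a quantity whose ratio to $v$ is bounded in probability.

**Theorem 2.** Let $M\le k\le M^2/4$, and let $A_S$ have independent standard Gaussian entries. Put
$$N_0=\frac{M^3}{\sqrt{k-M+1}}\left(\frac{k^M(k-M)!}{k!}\right)^{1/2},\qquad v=\sqrt{\log\frac{ek}{k-M+1}}.$$
Then $\log n_S=\log N_0+O_P(v)$. If the sources have equal powers, then also $\log n_R=\log n_S+O_P(1)$.

*Proof.* Condition (ii) holds almost surely. Put $W=A_SA_S^T$ and $\hat P=MW/\operatorname{tr}W$. For equal powers, $\hat P=MR/\operatorname{tr}R$. We first compare $P_S$ with $\hat P$ and then evaluate $G(\hat P)$. The Wishart facts we use can be found in [18].

*Step 1: a small correction.* The matrix $U=W^{-1/2}A_S$ is independent of $W$, and its columns satisfy $\sum u_iu_i^T=I$. Let $\mathcal U=\operatorname{span}\{u_iu_i^T\}$, and let $\Pi_0$ project onto its traceless part, which has dimension $k-1$. The projection of $\hat P$ onto $\mathcal U$ is $I+\Delta$, where
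$$\Delta=\frac{Mk}{\operatorname{tr}W}\Delta_0,\qquad\Delta_0=\frac1k\Pi_0W.$$
The scalar factor tends to one in probability.

For fixed traceless $H$, the variable $\langle H,W\rangle$ has mean zero and variance $2k\|H\|_F^2$. Bernstein's inequality gives
$$\Pr\big(|\langle H,W\rangle|>t\sqrt k\,\|H\|_F\big)\le2e^{-ct^2},\qquad 0\le t\le\sqrt k.\tag{14}$$
By independence, these facts hold conditionally on $U$ for any $H$ determined by $U$. In particular, $\mathbb E\|\Delta_0\|_F^2\le2$.

We next show that $\|\Delta_0\|\to0$ in probability. If $k\ge M^{3/2}$, apply (14) with $H=\Pi_0(ww^T)$ and $t=C\sqrt M$, for $w$ in a $\frac14$-net of the sphere of size at most $9^M$. This gives $\|\Delta_0\|\le C\sqrt{M/k}$ with probability tending to one.

If $k<M^{3/2}$, write $\Delta_0=\sum\beta_iu_iu_i^T$, so that $\|\Delta_0\|\le\max|\beta_i|$. Let $B_i\in\mathcal U$ be the basis dual to the $u_iu_i^T$. Then $\beta_i=\langle\Pi_0B_i,W\rangle/k$, and
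$$\|B_i\|_F^{-1}=\operatorname{dist}\big(u_iu_i^T,\operatorname{span}_{j\ne i}u_ju_j^T\big)\ge\|W\|^{-1}\operatorname{dist}\big(a_ia_i^T,\operatorname{span}_{j\ne i}a_ja_j^T\big),$$
with all indices in $S$. Apply Lemma 3(c) to the orthogonal complement of $I$ and the other $a_ja_j^T$. With probability tending to one, all distances on the right are at least $cM$, and also $\|W\|\le9k$. Using (14) with $t=C\sqrt{\log k}$, we obtain $\max|\beta_i|\le C\sqrt{k\log k}/M\to0$ with probability tending to one.

*Step 2: comparison.* On the event $\|\Delta\|\le\frac12$, put $T=\hat P^{-1/2}(I+\Delta)\hat P^{-1/2}\succ0$. Since $u_i^T(I+\Delta)u_i=u_i^T\hat Pu_i$, we have $a_i^TTa_i=\|a_i\|^2$ on $S$. By (5) and $\operatorname{tr}\Delta=0$,
$$\log\frac{\det P_S}{\det\hat P}\le-\log\det(I+\Delta)\le\|\Delta\|_F^2=O_P(1).$$
Also $\hat P\in\mathcal T_S$, so (4) gives $\operatorname{tr}(P_S^{-1}\hat P)=M$. Lemma 2 now yields $\log G(P_S)=\log G(\hat P)+O_P(1)$.

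*Step 3: evaluation.* The traceless part of $W$ has expected squared Frobenius norm at most $2kM^2$. For a lower bound, split the rows of $A_S$ into two nearly equal groups $A'$ and $A''$. Given $A'$, the squared norm of the off-diagonal block $A'A''^T$ is a sum of about $M/2$ independent terms. Each has mean $\|A'\|_F^2$ and variance at most $2\|A'\|_F^4$. This squared norm is therefore asymptotic to $kM^2/4$ in probability. As $M/\sqrt k\ge2$,
$$1+\|\hat P-I\|_F=e^{O_P(1)}M/\sqrt k.\tag{15}$$

Next, $\operatorname{tr}W\sim\chi^2_{Mk}$, so $M\log(\operatorname{tr}W/M)=M\log k+O_P(1)$. By Bartlett's decomposition, $\det W$ is a product of independent $\chi^2_r$ variables, $k-M<r\le k$. Their logarithms have means $\log r-1/r+O(r^{-2})$ and variances $O(1/r)$. Since $\sum_r1/r=\log\frac k{k-M+1}+O(1)$,
$$-\log\det\hat P=\log\frac{k^M(k-M)!}{k!}+\log\frac k{k-M+1}+O_P(v).\tag{16}$$
Combining (15) and (16) proves the theorem. □

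For $k\ge2M$, the quantity $v$ is bounded. Theorems 1 and 2 then show that, in a Gaussian dictionary, a fixed support is localized with probability tending to one if $n/N_0\to0$, and to zero if $n/N_0\to\infty$. In the latter case, equal source powers also give a blind minimum with probability tending to one. Table I follows from Stirling's formula.

**TABLE I. Resolution limit for a Gaussian dictionary**

| Number of sources | Order of the limit |
|---|---|
| $k<M$ | unlimited [2] |
| $k=M$ | $M^{11/4+o(1)}e^{M/2}$ |
| $k=2M$ | $M^{5/2}(e/2)^{M/2}$ |
| $k=\kappa M$, fixed $\kappa>1$ | $M^{5/2}\exp\{\frac M2[1+(\kappa-1)\log(1-1/\kappa)]\}$ |
| $M^{3/2}\le k\le M^2/4$ | $M^3k^{-1/2}e^{M^2/(4k)}$ |

### C. Comparison with Earlier Bounds

The condition in [4] permits $\log(N/M^2)$ of order $M/\sqrt k$. For a fixed support and $k=o(M^2)$, the true order is the square of this, $M^2/k$. The result of [4] does cover all supports simultaneously, which ours does not.

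The conjecture-based curve of [7] has the sparse limit $\log(N/k)\sim M^2/(4k)$. Theorems 1 and 2 prove this relation for the actual Gaussian dictionary throughout $M\ll k\ll M^2$. They also show that it does not extend to $k=\kappa M$, where the exponent per sensor is
$$\frac12\Big[1+(\kappa-1)\log\Big(1-\frac1\kappa\Big)\Big]=\frac1{4\kappa}+\frac1{12\kappa^2}+\frac1{24\kappa^3}+\cdots.$$
The extrapolated curve gives only the first term. At $k=M$, the true exponent is twice as large.

## V. Conclusion

The resolution available to M-SBL becomes finite once the number of sources reaches the number of sensors. We determined it, within absolute constants, for every configuration of at most $M^2/4$ sources satisfying (i) and (ii). It is governed by the smallest ellipsoid through the normalized active columns. As in [1], the results concern the minima of the noiseless cost with orthogonal sources. The best constants in Theorem 1, and the effects of noise and imperfect orthogonality, are not determined here.

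## References

[1] O. Balkan, K. Kreutz-Delgado, and S. Makeig, "Localization of more sources than sensors via jointly-sparse Bayesian learning," *IEEE Signal Process. Lett.*, vol. 21, no. 2, 2014.

[2] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, 2007.

[3] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, no. 3, 2015.

[4] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[5] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

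[6] Z. Chen, F. Sohrabi, Y.-F. Liu, and W. Yu, "Phase transition analysis for covariance-based massive random access with massive MIMO," *IEEE Trans. Inf. Theory*, vol. 68, no. 3, 2022.

[7] S. Luo, J. Ma, C. Xu, and X. Wang, "Precise analysis of covariance identifiability for activity detection in grant-free random access," arXiv:2406.01138, 2024.

[8] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[9] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Relat. Fields*, vol. 185, 2023. Numbering as in arXiv:2101.04250.

[10] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Struct. Algorithms*, vol. 3, 1992.

[11] M. Pafis, "Cramér transform, half-space depth and threshold phenomena for convex bodies," arXiv:2608.29972, 2026.

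[12] M. Yamazato, "Unimodality of infinitely divisible distribution functions of class L," *Ann. Probab.*, vol. 6, 1978.

[13] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," *Constr. Approx.*, vol. 34, 2011. Numbering as in arXiv:0904.4723.

[14] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[15] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[17] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184, 2026.

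[18] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
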